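# Paying Once per Switch: A Short Proof of Logarithmic Regret for Restless Bandits with Unknown Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the restless multi-armed bandit in which an arm follows an unknown Markov chain while it is played and moves arbitrarily otherwise. Liu, Liu and Zhao showed that deterministic sequencing of exploration and exploitation (DSEE) has logarithmic regret in this model. We give a short, self-contained proof. One martingale handles all observations of an arm at once, and each interruption of play costs only a constant factor. The proof needs neither reversibility nor aperiodicity, permits a smaller exploration parameter, and shows that the regret exceeds the nominal cost of exploration by only $O(\log\log t)$. We also show that the original bound fails if its additive $O(1)$ term is dropped, and we correct the constant responsible.

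## I. Introduction

### A. Multi-Armed Bandits with Markovian Rewards

A player facing $N$ arms with unknown reward statistics must learn which arm is best while collecting rewards. The loss relative to always playing the arm with the largest mean is the *regret*. Lai and Robbins [1] established its logarithmic growth for i.i.d. rewards. Anantharam, Varaiya and Walrand [2] did the same for *rested* Markovian arms, which do not move while passive.

A *restless* arm keeps moving while passive. Its observations are therefore pieces of Markov sample paths, and each piece may begin in an arbitrary state. Liu, Liu and Zhao [3] showed that logarithmic regret against the best fixed arm is still achieved by DSEE with geometrically growing epochs.

Their proof splits the observations of an arm into blocks. It distributes the deviation of the sample mean among the blocks according to the square roots of their lengths, and then among the states. Each resulting term is estimated by Gillman's Chernoff bound [4], which rests on eigenvalue perturbation theory. Transients are bounded by a lemma from [2].

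### B. A Short Proof for the Restless Model

Our proof starts from one observation. Let an arm have transition matrix $P$, and let $h$ be a positive function of its state. Under any policy,

$$\prod_{\tau\le t:\ \text{the arm is played at }\tau}\frac{h(s(\tau+1))}{(Ph)(s(\tau))}$$

has mean one, whatever the arm does while passive. When $h$ is a suitable Perron eigenvector, this product telescopes to an exponential of the total reward, apart from one bounded factor for each run of consecutive plays. Under DSEE, $T$ observations come from $O(\log T)$ runs. The extra factors are then polynomial in $T$, which is harmless next to an exponential.

Markov's inequality thus bounds the error probability of a sample mean directly. There is no union bound over blocks, states or sample sizes, and the adaptive choice of samples needs no separate argument. The additive form of the same telescoping bounds the transients. Besides elementary inequalities, we use only the Perron–Frobenius theorem.

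### C. Related Work

Tekin and Liu [5] contrast two ways of treating interrupted observations. One is the block-by-block analysis of [3]. The other, their own, designs the policy so that regenerative cycles can be joined into one unbroken path. Gafni and Cohen [6] later gave a policy with adaptive exploration rates. We keep the policy of [3] unchanged, including its use of observations from exploitation epochs.

Gillman's bound has been sharpened by León and Perron [7], and short proofs of such bounds were given by Huang and Li [8] and Kachaiev [9]. These results concern one unbroken path, so substituting them in [3] leaves the block decomposition in place. The Azuma-type bound of Moulos [10] involves a squared hitting time. On slowly mixing arms it would require more exploration than [3] assumes.

Our tools are classical. Tilting by a Perron eigenvector goes back to Miller [11], and Moulos [12] used the resulting martingale for rested bandits. Our eigenvalue estimate is of the kind known from [7]. Its proof adapts the passage from a Poincaré inequality to a Hoeffding bound by Guillin, Léonard, Wu and Yao [13, Sec. 3]. Charging the range of a solution of the Poisson equation once per switch is standard in reinforcement learning [14]. Our contribution is to carry the exponential martingale across the interruptions of a restless arm and to derive the DSEE bound from it.

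### D. Notations and Organization

Logarithms without a base are natural. For a distribution $\pi$, we write $\pi(h)=\sum_x\pi(x)h(x)$, $\|h\|^2=\pi(h^2)$ and $\operatorname{Var}_\pi(h)=\pi(h^2)-\pi(h)^2$. Statements from [3] refer to its arXiv version.

Sec. II gives the model, the policy and the regret bounds. Sec. III discusses the transient constant of [3], and Sec. IV concludes. Appendix A contains the entire proof of the main theorem.

## II. The Centralized Setting

### A. Problem Formulation

There are $N\ge2$ arms. Until Sec. II-D, one arm is played in each slot. Arm $i$ has a finite state space $\mathcal S_i\subset[0,\infty)$ and an irreducible transition matrix $P_i$, with stationary distribution $\pi_i$ and stationary mean $\mu_i$. Playing arm $i$ in slot $t$ earns its state $s_i(t)$.

Let $\mathcal F_t$ record all states and selections through slot $t$. If arm $i$ is played in slot $t$, then $s_i(t+1)$ has conditional law $P_i(s_i(t),\cdot)$ given $\mathcal F_t$. Initial states and passive transitions are arbitrary.

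Label the arms so that $\mu_1\ge\dots\ge\mu_N$, and assume $\Delta=\mu_1-\mu_2>0$. With $R(t)$ the total reward through slot $t$, put

$$r(t)=t\mu_1-\mathbb E R(t).$$

The regret in [3, Eq. (2)] is defined as $r(t)+O(1)$.

Let $b$ be the largest reward of any arm. Let $\epsilon$ be the largest number in $(0,2]$ such that

$$\pi_i(h\,P_ih)\le\pi_i(h^2)-\epsilon\operatorname{Var}_{\pi_i}(h)\qquad\text{for all }i\text{ and }h.\tag{1}$$

It exists because the quadratic form $\pi_i(h^2)-\pi_i(hP_ih)=\frac12\sum_{x,y}\pi_i(x)P_i(x,y)(h(x)-h(y))^2$ vanishes only on constants. For reversible arms, $\epsilon=\min_i\epsilon_i$, where $\epsilon_i=1-\lambda_2(P_i)$ is the spectral gap. (Theorem 1 of [3] calls $\epsilon_i$ the second largest eigenvalue, but its proof uses the gap, as defined in Lemma 2 there.)

### B. The DSEE Policy

The policy has a parameter $D>0$ and two kinds of epochs.

- The $n$th *exploration epoch* gives each arm in turn a block of $4^{n-1}$ consecutive plays.
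- The $n$th *exploitation epoch* is a single block of $\ell_n=2\cdot4^{n-1}$ plays. It goes to an arm with the largest sample mean over all earlier observations.

The first epoch explores. If a later epoch starts in slot $t$ after $n_O$ exploration epochs, it exploits when

$$(4^{n_O}-1)/3>D\log t,\tag{2}$$

and explores otherwise. The schedule of epochs is therefore deterministic.

### C. Regret Analysis

We first recall the bound of [3]. Define

$$\pi_{\min}=\min_{i,s}\pi_i(s),\qquad r_{\max}=\max_i\sum_{s\in\mathcal S_i}s,\qquad A_{\max}=\max_i\frac{\sum_{s\in\mathcal S_i}s}{\min_s\pi_i(s)},$$

and $m(t)=\lfloor\log_4(3D\log t+1)\rfloor+1$. Theorem 1 of [3] assumes aperiodic, reversible arms and

$$D\ge\frac{4L}{\Delta^2},\qquad L=\frac{30\,r_{\max}^2}{(3-2\sqrt2)\,\epsilon}.\tag{3}$$

It bounds the regret at the end of each epoch by

$$C_1\Big\lceil\log_4\big(\tfrac32(t-N)+1\big)\Big\rceil+C_2\,[4(3D\log t+1)-1]+NA_{\max}\,m(t),\tag{4}$$

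where $C_2=\frac13\sum_i(\mu_1-\mu_i)$ and

$$C_1=A_{\max}+3\sum_{j=2}^N\frac{\mu_1-\mu_j}{\pi_{\min}}\sum_{k\in\{1,j\}}\Big(\frac1{\log2}+\frac{\sqrt2\,\epsilon_k\sqrt L}{10\sum_{s\in\mathcal S_k}s}\Big)|\mathcal S_k|.$$

We prove a bound without the first term of (4), under weaker hypotheses.

**Theorem 1.** *In the model of Sec. II-A, suppose that*

$$D\ge\frac{16\,b^2}{\epsilon\Delta^2}.\tag{5}$$

*There is a constant $A$, depending only on the state spaces and the matrices $P_i$, such that DSEE satisfies*

$$r(t)\le C_2\,[4(3D\log t+1)-1]+NA\,m(t)\qquad\text{for all }t\ge1.\tag{6}$$

*In particular, under the hypotheses of [3, Theorem 1]:*

1. *$r(t)$ is at most (4) for all sufficiently large $t$, and hence at most (4) plus $O(1)$ at the end of every epoch.*
2. *With $A$ in place of $A_{\max}$, (4) bounds $r(t)$ at the end of every epoch with no additive term.*

*Proof:* See Appendix A, where $A$ is given in (13).

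Statement 1 is the theorem of [3], with the $O(1)$ allowed in its definition of regret. Sec. III shows that this term cannot be dropped unless $A_{\max}$ is changed. The threshold (5) is more than 40 times smaller than (3).

If nothing is known about $b$, $\epsilon$ or $\Delta$, the parameter can grow with time, as in [3, Theorem 2].

**Theorem 2.** *Replace $D$ in (2) by a positive nondecreasing sequence $D(t)\to\infty$. Then $r(t)\le O(D(t)\log t)$.*

*Proof:* See Appendix B.

### D. Extension to $M>1$

Suppose that $M<N$ arms may be played in each slot. Exploitation then selects the $M$ largest sample means, and the $N$ blocks of the $n$th exploration epoch occupy $\lceil N/M\rceil4^{n-1}$ slots. Redefine

$$r(t)=t\sum_{i\le M}\mu_i-\mathbb ER(t),\qquad\Delta=\mu_M-\mu_{M+1},\qquad C_2=\frac13\Big(\Big\lceil\frac NM\Big\rceil\sum_{i\le M}\mu_i-\sum_{i\le N}\mu_i\Big).$$

**Theorem 3.** *If $\Delta>0$, then (5) implies (6) with these definitions, for a constant $A$ that also depends on $M$. Theorem 2 holds as well.*

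*Proof:* See Appendix B.

This recovers Theorems 3 and 4 of [3] in the same way.

## III. The Transient Constant

In [3], $A_{\max}$ serves as a bound on the transient loss in one block. That loss can be of order $1/\epsilon$, whereas $A_{\max}$ does not depend on the mixing rate.

A valid constant comes from the Poisson equation. By irreducibility, the kernel of $I-P_i$ consists of the constants, so its range consists of all functions with $\pi_i$-mean zero. Hence there are functions $g_i$ with

$$g_i(s)-P_ig_i(s)=s-\mu_i,\qquad\text{and we set}\quad B=\max_i\,(\max g_i-\min g_i).\tag{7}$$

**Theorem 4.**

*(a) There is an instance satisfying the hypotheses of [3, Theorem 1], with the best arm initially stationary, in which $r(t)$ exceeds (4) at the end of an epoch.*

*(b) Under those hypotheses, (4) bounds $r(t)$ at the end of every epoch once $A_{\max}$ is replaced by $B$, including in $C_1$. Moreover, $B\le b/(\epsilon\sqrt{\pi_{\min}})$.*

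*Proof:* See Appendix C.

Theorems 1–3 do not rely on this result. We include part (b) because $A$ can be much larger than $B$, which matters on short horizons. Its proof combines our lemmas with the block decomposition of [3].

## IV. Conclusion

For the analysis of DSEE, restlessness amounts to one boundary term per run of plays. That term is multiplicative in the error probability and additive in the expected reward. The argument uses neither the passive dynamics nor independence between arms. We have not treated the decentralized extensions in [3].

## Appendix A. Proof of Theorem 1

The two lemmas concern one arm, whose index we omit. Put $f(s)=s-\mu$. The Perron–Frobenius theorem states that the spectral radius of an irreducible nonnegative matrix is a positive eigenvalue with a strictly positive eigenvector. Applied to the matrix $e^{\lambda f(x)}P(x,y)$, for real $\lambda$, it gives $\rho>0$ and $h>0$ with

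$$Ph=\rho\,e^{-\lambda f}h,\qquad\pi(h^2)=1.\tag{8}$$

**Lemma 1.** *$\log\rho\le\lambda^2b^2/(4\epsilon)$.*

*Proof.* Let $v=\sqrt{1-\pi(h)^2}$, so that $v^2=\operatorname{Var}_\pi(h)$. Jensen's inequality for the distribution $\pi(x)h(x)^2$, followed by (8) and (1), gives

$$\rho\,e^{-\lambda\pi(fh^2)}\le\rho\,\pi(e^{-\lambda f}h^2)=\pi(hPh)\le1-\epsilon v^2\le e^{-\epsilon v^2}.$$

Since all states lie in $[0,b]$, the Cauchy–Schwarz inequality gives

$$|\pi(fh^2)|=\big|\pi\big((s-\tfrac b2)(h^2-1)\big)\big|\le\tfrac b2\,\|h-1\|\,\|h+1\|=bv.$$

Therefore $\log\rho\le|\lambda|bv-\epsilon v^2\le\lambda^2b^2/(4\epsilon)$. ∎

Fix a time $t$, and let $J\subseteq\{1,\dots,t\}$ be the set of slots in which the arm is played. A *run* is a maximal interval of consecutive slots in $J$. Write

$$T=|J|,\qquad K=\text{the number of runs},\qquad Z=\sum_{\tau\in J}f(s(\tau)).$$

**Lemma 2.** *Let $\kappa\ge\max h/\min h$, and let $B$ be as in (7). Under any policy,*

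$$\mathbb E\Big[\kappa^{-K}\exp\Big(\lambda Z-\frac{\lambda^2b^2}{4\epsilon}T\Big)\Big]\le1\qquad\text{and}\qquad|\mathbb EZ|\le B\,\mathbb EK.$$

*Proof.* By (8) and (7),

$$\prod_{\tau\in J}\frac{h(s(\tau+1))}{Ph(s(\tau))}=e^{\lambda Z}\rho^{-T}\prod_{\tau\in J}\frac{h(s(\tau+1))}{h(s(\tau))},$$

$$\sum_{\tau\in J}\big[g(s(\tau+1))-Pg(s(\tau))\big]=Z+\sum_{\tau\in J}\big[g(s(\tau+1))-g(s(\tau))\big].$$

The event $\{\tau\in J\}$ belongs to $\mathcal F_\tau$. Conditioning successively on $\mathcal F_t,\dots,\mathcal F_1$ shows that the left sides have means $1$ and $0$. On the right, the product and the sum telescope within each run. The product is thus at least $\kappa^{-K}$, and the sum is at most $BK$ in absolute value. Lemma 1 completes the proof. ∎

**Mistakes in exploitation.** Call an exploitation epoch *wrong* if it does not play arm 1. Let $U$ be the total length of all wrong epochs over the infinite horizon. We show that $\mathbb EU$ is finite.

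Use $\lambda=-\epsilon\Delta/b^2$ for arm 1 and $\lambda=\epsilon\Delta/b^2$ for the other arms. Let $\kappa$ be the largest of the $N$ corresponding ratios $\max h/\min h$, and put

$$\alpha=\frac{\epsilon\Delta^2}{4b^2},\qquad H=\sup_{w\ge0}\ \kappa^{\log_2(w+1)}e^{-\alpha w/2}<\infty.$$

Let the $n$th exploitation epoch start in slot $t_n$, and evaluate $T$, $K$ and $Z$ at time $t_n-1$. Every arm satisfies

$$T>D\log t_n\qquad\text{and}\qquad K\le\log_2(T+1).\tag{9}$$

The first inequality follows from (2). The second holds because the blocks given to an arm have lengths that are distinct powers of two, so $k$ blocks contain at least $2^k-1$ plays.

If the epoch is wrong, then either arm 1 has $Z\le-T\Delta/2$ or another arm has $Z\ge T\Delta/2$. For that arm, $\lambda Z\ge2\alpha T$. Also $\lambda^2b^2/(4\epsilon)=\alpha$, and $\alpha D\ge4$ by (5). By (9), the random variable in the first inequality of Lemma 2 is then at least

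$$\kappa^{-K}e^{\alpha T}\ge e^{\alpha T/2}/H\ge t_n^2/H.$$

By Markov's inequality for each of the $N$ arms, the epoch is wrong with probability at most $NH/t_n^2$. Since $t_n\ge1+\sum_{k<n}\ell_k\ge\ell_n/3$,

$$\mathbb EU\le\sum_n\frac{NH\ell_n}{t_n^2}\le9NH\sum_n\frac1{\ell_n}=6NH.\tag{10}$$

**Exploration and switching.** Now fix any $t\ge1$, and let $n_O$ be the number of exploration epochs begun by then. Applying (2) to the last of them gives

$$4^{n_O}\le4(3D\log t+1),\qquad\text{so}\quad n_O\le m(t).\tag{11}$$

This also holds when $n_O=1$.

At most $N$ runs begin in each exploration epoch. An exploitation epoch begins a new run only if it follows an exploration epoch, is wrong, or follows a wrong epoch. There are at most $U/2$ wrong epochs, because each has length at least two. Hence, at time $t$,

$$\sum_iK_i\le(N+1)n_O+U.$$

**The regret.** Since $R(t)=\sum_i(\mu_iT_i+Z_i)$, Lemma 2 gives

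$$r(t)\le\sum_i(\mu_1-\mu_i)\,\mathbb ET_i+B\sum_i\mathbb EK_i.\tag{12}$$

Exploration contributes at most $C_2(4^{n_O}-1)$ to the first sum, and exploitation contributes at most $b\,\mathbb EU$. By (10) and (11),

$$r(t)\le C_2\,[4(3D\log t+1)-1]+(N+1)B\,m(t)+6NH(b+B).$$

As $m(t)\ge1$, this proves (6) with

$$A=2B+6H(b+B).\tag{13}$$

Finally, (3) implies (5) because $b\le r_{\max}$. Statement 2 is then immediate. Statement 1 follows because $C_1>0$ and $m(t)=O(\log\log t)$, so the first term of (4) eventually exceeds $NA\,m(t)$. ∎

## Appendix B. Proofs of Theorem 2 and Theorem 3

*Theorem 2.* The number $D(t_n)$ satisfies (5) except for a finite, deterministic set of indices $n$. Those epochs add a constant to (10). By monotonicity, (11) holds with $D(t)$ in place of $D$. The claim follows from (12). ∎

*Theorem 3.* Call an exploitation epoch wrong if it does not select $\{1,\dots,M\}$, and use the negative value of $\lambda$ for these $M$ arms. In a wrong epoch, either some arm $i\le M$ has $Z\le-T\Delta/2$ or some arm $i>M$ has $Z\ge T\Delta/2$. Thus (9)–(11) are unchanged.

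Measured by stationary means, every slot has nonnegative loss. Exploration loses at most $C_2(4^{n_O}-1)$, and exploitation loses at most $MbU$. The number of runs is at most $(N+M)n_O+MU$. Lemma 2 now gives (6) with $A=2B+6MH(b+B)$. The proof of Theorem 2 applies as before. ∎

## Appendix C. Proof of Theorem 4

*Part (a).* Take two arms with state spaces $\{0,1\}$ and $\{0,\frac12\}$, explored in that order. A played arm changes state with probability $p<\frac12$, and a passive arm moves to $0$. Arm 1 starts in its stationary distribution. Then $\Delta=\frac14$, $\epsilon=2p$ and $A_{\max}=2$. Also $4L/\Delta^2=c/p$ for an absolute constant $c$, and $C_1$ stays bounded as $p\to0$.

Write $x_k=(4^k-1)/3$. For large $n$, choose

$$D=\frac{x_n}{\log(2x_n+1)}=\Theta(4^n/n),\qquad p=\frac cD,$$

so that (3) holds. Since $x/\log(2x+1)$ is increasing, the first $n+1$ epochs all explore. They end at $t=2x_{n+1}\le4(2x_n+1)$. Hence $D\log t\le x_n+D\log4$, and (4) is at most

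$$\Delta(4D\log t+1)+O(n)\le\Delta x_{n+1}+O(D).$$

On the other hand, $r(t)$ equals $\Delta x_{n+1}$ plus the transient losses of the blocks. The first block has no transient loss. Every other block starts in state $0$, so a block of length $\ell$ on arm $i$ loses

$$\mu_i\sum_{j=0}^{\ell-1}(1-2p)^j\ge0.$$

For $i=1$ and $\ell\ge1/p$, this is at least $(1-e^{-2})/(4p)\ge D/(5c)$. There are $\log_4n-O(1)$ such blocks. Therefore

$$r(t)\ge\Delta x_{n+1}+\frac D{5c}\big(\log_4n-O(1)\big),$$

which exceeds (4) for large $n$.

*Part (b).* Fix an arm, and let $Y$ be the sum of $f$ over $\ell$ consecutive plays from a state $x$. Put $u=e^{\lambda f/2}$ and $Q=\operatorname{diag}(u)P\operatorname{diag}(u)$. By reversibility, $Q$ is self-adjoint in $L^2(\pi)$. It is similar to $\operatorname{diag}(e^{\lambda f})P$, so its norm is $\rho$. Hoeffding's lemma gives $\|u\|^2\le e^{\lambda^2b^2/8}\le e^{\lambda^2b^2/(4\epsilon)}$. With Lemma 1,

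$$\pi_{\min}\,\mathbb E_xe^{\lambda Y}\le\mathbb E_\pi e^{\lambda Y}=\pi(u\,Q^{\ell-1}u)\le e^{\ell\lambda^2b^2/(4\epsilon)}.$$

Optimizing Markov's inequality over $\lambda$ gives, for $y>0$ and either sign,

$$\mathbb P_x(\pm Y\ge y\sqrt\ell)\le\pi_{\min}^{-1}e^{-\epsilon y^2/b^2}.\tag{14}$$

As in [3], distinct powers of two with sum $T$ have square roots summing to at most $\sqrt T/(\sqrt2-1)$. To see this, add them in increasing order and use $\sqrt{w+\ell}-\sqrt w\ge(\sqrt2-1)\sqrt\ell$ for $0\le w\le\ell$. By (9), a deviation $\pm Z\ge T\Delta/2$ at time $t_n-1$ therefore forces $\pm Y\ge y\sqrt\ell$ in some block, where

$$y=(\sqrt2-1)\,\frac\Delta2\sqrt{D\log t_n}.$$

Condition (3) gives $\epsilon y^2/b^2\ge30\log t_n$.

The possible blocks of the arm are fewer than $t_n$ deterministic intervals. Whether it receives an interval is determined at that interval's first slot, so (14) applies conditionally to each. It follows that a given arm $j\ne1$ is selected in epoch $n$ with probability at most $2t_n^{-29}/\pi_{\min}$. Since $\ell_n\le3t_n$, its expected number of plays in that epoch is at most $6/\pi_{\min}$.

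At the end of an epoch, the number $n_I$ of exploitation epochs satisfies $\frac23(4^{n_I}-1)\le t-N$, and there are at most $Nn_O+n_I$ runs. By (11) and (12),

$$r(t)\le\Big(B+6\sum_{j\ge2}\frac{\mu_1-\mu_j}{\pi_{\min}}\Big)n_I+C_2\,[4(3D\log t+1)-1]+NB\,m(t).$$

This is at most (4) with $B$ in place of $A_{\max}$.

To bound $B$, normalize $\pi(g)=0$. By (1) and (7), $\epsilon\|g\|^2\le\pi(gf)\le\frac b2\|g\|$. Thus $|g(x)|\le\|g\|/\sqrt{\pi_{\min}}\le b/(2\epsilon\sqrt{\pi_{\min}})$ for every $x$. ∎
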